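# Shapiro's Refinement Operator Derives Almost All Reduced Relational Sentences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shapiro's refinement operator $\rho_0$ is known to miss some reduced sentences. We ask what proportion it misses. We consider any finite language without function symbols or constants in which all predicates have positive arity and some predicate has arity at least two. We prove that $\rho_0$ derives all but a proportion $m^{-\Omega(1)}$ of the reduced sentences with $m$ literals, counted up to renaming of variables. The same holds for reduced Horn sentences, with exactly one exception. If the language has one binary predicate and all others are unary, then $\rho_0$ derives a proportion of at most $\exp(-m^{1/2-o(1)})$ of them.

## 1 Introduction.

### 1.1 Motivation.

Shapiro [9] searches for hypotheses by specializing the empty sentence in small steps. His operator $\rho_0$ was meant to reach every reduced sentence while passing through reduced sentences only. Van der Laag [6] showed that it does not, and remarked that the set of underivable sentences is unknown. The repairs in [6, 7] generate non-reduced sentences internally, and Niblett [8] argued that no natural complete operator avoids them.

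These results do not say how much is lost by using $\rho_0$ as it stands. We ask whether a reduced sentence with $m$ literals, chosen uniformly at random, is derivable. We know of no earlier work on this question.

We answer it for finite languages without function symbols or constants, with positive arities and maximal arity at least two. Almost all reduced sentences are derivable (theorem 1). So are almost all reduced Horn sentences, unless one predicate is binary and all others are unary. In that case almost none are (theorem 2).

In graph theory reduced sentences are called cores. Bonato and Prałat [3] showed that dense random graphs are cores. Wang [11] found the threshold for sparse random graphs, and Zhao and Zhao [13] treat graphs and digraphs at all densities. Those results concern one structure on a prescribed vertex set. A derivation needs a whole chain of cores, from the empty structure up to the given one, and theorem 2 shows that a typical core need not have such a chain.

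Section 2 gives a sufficient condition and a necessary condition for derivability. Sections 3 and 4 describe a typical sentence with $m$ literals. Section 5 constructs its derivation, and section 6 treats the exception.

### 1.2 Notation.

The language $\mathcal L$ has finitely many predicate symbols, all of positive arity, and no function symbols or constants. Its maximal arity is $r\ge2$. A *sentence* is a finite set of literals, and $\Box$ is the empty sentence. A sentence is *Horn* if at most one of its literals is positive. When sentences are counted, variants are identified.

We fix a family $\mathcal F$: either all sentences or all Horn sentences. Tautologies may be admitted or excluded. Two literals *clash* if they are equal or, when tautologies are excluded, complementary.

From now on $P$ and $Q$ denote predicates together with a sign. A signed predicate is *main* if it has arity $r$ and, in the Horn case, is negative. Its literals are also called main, and all other literals are *rare*. The number of main predicates is $k$. The *exceptional case* is $r=2$, $k=1$. It occurs precisely for Horn sentences over one binary predicate and any number of unary ones. A *loop* is a main literal $P(x,\dots,x)$.

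Throughout, $m$ is sufficiently large and constants depend only on $\mathcal L$. "Polylog" means at most a fixed power of $\log m$. We put
$$\varepsilon=\frac1{\log\log m},\qquad \lambda=\frac{\log m}{12kr}.$$

## 2 Two properties of $\rho_0$.

### 2.1 Definition of $\rho_0$.

We use the definitions of [9], as read in [6].

∘ A sentence $p$ is *reduced* if no substitution maps $p$ onto a proper subset of $p$.

∘ A literal $L'$ is *more general than $L$ with respect to $p$* if $L'\sigma=L$ and $p\sigma=p$ for some $\sigma$.

∘ For reduced $p$ and $q$ we have $q\in\rho_0(p)$ in the following cases.

1. $q=p\{x/y\}$ for two variables $x,y$ of $p$, and $|q|=|p|$.
2. $q=p\cup\{L\}$ with $L\notin p$, and $p\cup\{L'\}$ is not reduced for any $L'$ strictly more general than $L$ with respect to $p$.

Shapiro's remaining case introduces a function symbol and does not arise here. We write $p\le_{\rho_0}q$ if a finite chain of such steps leads from $p$ to $q$. A sentence $q$ is *derivable* if $\Box\le_{\rho_0}q$.

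### 2.2 Anchored sentences.

∘ A sentence $p$ *absorbs* $L$ if $L\theta\in p$ for some $\theta$ that fixes the variables of $p$.

∘ A sentence $p\subseteq q$ is *anchored in $q$* if every $\theta$ with $p\theta\subseteq q$ fixes the variables of $p$.

∘ A sentence $p\subseteq q$ *grows into $q$* if the literals of $q\setminus p$ can be added one at a time so that all sentences on the way, including $p$ and $q$, are anchored in $q$.

Adding a literal of $q$ without new variables keeps a sentence anchored in $q$. So only the introduction of variables needs care.

**Lemma 2.1** *If $p$ grows into $q$, then $p\le_{\rho_0}q$.*

**Proof.** Anchored sentences are reduced. It suffices to treat $q=p\cup\{L\}$ with $L\notin p$. Then $p$ does not absorb $L$.

Let $L'\sigma=L$ and $p\sigma=p$, so that $\sigma$ fixes the variables of $p$. We claim that $p\cup\{L'\}$ is reduced if and only if $p$ does not absorb $L'$. One direction is clear. For the other, let $\theta$ map $p\cup\{L'\}$ onto a proper subset. Then $p\theta\sigma\subseteq q$, so $K\theta\sigma=K$ for all $K\in p$. This excludes $K\theta=L'$. Hence $K\theta\in p$ and $K\theta=K\theta\sigma=K$. So $\theta$ fixes $p$, and $L'\theta\in p$.

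Take a most general $L'$ among the generalizations of $L$ that are not absorbed. By the claim, case 2 adds $L'$ to $p$. We now turn $L'$ into $L$ by repeatedly unifying a variable outside $p$ with another variable. No intermediate literal is absorbed, since otherwise $L'$ would be. By the claim, each unification is a step of case 1. $\square$

### 2.3 Sources.

∘ In the exceptional case, a *source* of $p$ is a variable of $p$ that is not the second argument of any main literal.

**Lemma 2.2** *In the exceptional case, a derivable sentence with $t$ rare literals has at most $2t+1$ sources.*

**Proof.** No literal disappears during a derivation, so a rare literal is added exactly $t$ times. Each such addition creates at most two sources. The first main literal creates at most one. A unification does not increase their number.

A later main literal $P(x,y)$ creates a source only if $x$ is new and $x\ne y$. This literal must not be absorbed, so $y$ has to be an existing source. But then $y$ ceases to be a source. $\square$

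**Example.** The sentence $\leftarrow P(x_1,x_2),P(x_2,x_3),P(x_4,x_3),P(x_4,x_5),P(x_5,x_6)$ is reduced. It has the two sources $x_1$ and $x_4$, so it is not derivable.

## 3 Counting sentences.

### 3.1 Random strings.

∘ A *string* is a sentence of $\mathcal F$ with its literals listed in some order, taken up to renaming of variables. We let $m!\,W_m$ be the number of strings with $m$ literals.

∘ The *scheme* of a string is its sequence of signed predicates. The argument positions of its literals are its *places*, and $M$ is their number.

∘ The *slot* of a place consists of its signed predicate and its position within the literal. The *degree* of a variable is the number of its places.

A string is a scheme together with a partition of the places. Graphs are counted through partitions in a similar way in [4]. We generate strings by Stam's urn model [10].

In the *free experiment* we choose a scheme allowed in $\mathcal F$, an integer $n\ge1$, and a filling of the places from a pool of $n$ variables. Each such triple has probability proportional to $1/n!$. Given the scheme and $n$, the places are filled independently and uniformly.

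A string with $b$ variables receives total weight $\sum_{n\ge b}1/(n-b)!=e$. Conditioning on the absence of clashes therefore gives a uniformly random string. Probabilities refer to this conditioned experiment unless they are called free.

∘ An outcome is *regular* if the following hold, where $\nu\log\nu=M$.

- (R1) At most $\log^3m$ literals are rare, and every main predicate occurs at least $m/(2k)$ times.
- (R2) $|n-\nu|\le\varepsilon\nu$.
- (R3) All degrees are at most $\log^3m$, and at most $\log^3m$ literals have a repeated variable.
- (R4) At most $n^{0.9}$ variables of the pool have degree below $\frac12\log m$, and at most $m^{\sqrt\varepsilon}$ have degree at most $\log\log m$.

Condition (R2) gives $M/n=(1+O(\varepsilon))\log m$. Together with (R1) it gives $n\sim rm/\log m$.

**Lemma 3.1** *The free probability of having no clash is at least $\exp(-O(\log^2m))$. An outcome is regular with probability $1-\exp(-\Omega(\log^3m))$.*

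**Proof.** We first work in the free experiment. Given the scheme, $n$ has weight $n^M/n!$. The ratio of consecutive weights is $(1+1/n)^M/(n+1)$. It is at least $2$ for $n+1\le(1-\varepsilon/2)\nu$ and at most $\frac12$ for $n\ge(1+\varepsilon/2)\nu$. So
$$\Pr\nolimits_{\rm free}(\text{(R2) fails})\le\exp(-m^{0.9}).\tag{1}$$

One extra place multiplies the total weight of a scheme by the mean of $n$, which is at least $m/(2\log m)$. Replace $t$ specified predicates of arity below $r$ by a fixed main predicate. This multiplies the weight by at least $(m/(2\log m))^t$, and the replacement is $O(1)^t$-to-one. Summing over the $\binom mt$ choices gives
$$\Pr\nolimits_{\rm free}(\text{more than $t$ rare literals})\le\big(O(\log m)/t\big)^t.\tag{2}$$
Given the positions of the main literals, their predicates are independent and uniform. With Chernoff's bound this settles (R1).

Now fix a scheme and an $n$ satisfying (R1) and (R2). The quantities in (R3) are sums of independent indicators with mean $O(\log m)$. The two counts in (R4) have means at most $n^{7/8+o(1)}$ and $m^{O(\varepsilon)}$. Chernoff's bounds also hold for the number of variables whose degree is below a given value, because occupancy numbers are negatively associated [5]. So the free probability of an irregular outcome is $\exp(-\Omega(\log^3m))$.

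Finally, fill the rare literals first. They clash with probability $o(1)$. Each main literal clashes with an earlier literal with conditional probability at most $m/n^r$. So there is no clash with probability at least
$$\exp\big(-O(m^2/n^r)-o(1)\big)\ge\exp(-O(\log^2m)).\tag{3}$$
Both claims follow. $\square$

### 3.2 Symmetric sentences.

∘ A sentence is *asymmetric* if no permutation of its variables other than the identity maps it to itself.

A sentence with $m$ literals gives at most $m!$ strings, and exactly $m!$ if it is asymmetric.

**Lemma 3.2** *There is a constant $K$ such that the following hold.*

1. *$W_{m-s}\le(Km^{1.1-r})^s\,W_m$ for $0\le s\le m$.*
2. *We can assign to every $q\in\mathcal F$ an asymmetric $q^\circ\subseteq q$, so that a sentence with $m-s$ literals is assigned to at most $(Km^{(r-1)/2})^s$ sentences with $m$ literals.*
3. *Only $O(m^{-1.6})W_m$ reduced sentences of $\mathcal F$ with $m$ literals are not asymmetric.*

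**Proof.** 1. For large $i$, most strings with $i$ literals have at least $i/\log i$ variables. A main literal can be appended to such a string in at least $(i/\log i)^r-i$ ways. So $W_i/W_{i-1}=\Omega(i^{r-1.1})$ for all $i\ge1$. Now use $m!/(m-s)!\ge(m/e)^s$.

2. If $q$ is not asymmetric, choose an automorphism $g$ of prime order $\ell$. Delete the literals that $g$ moves. They form $j\ge1$ orbits of length $\ell$, and the remaining literals contain no moved variable. Repeat until the sentence is asymmetric, and call the result $q^\circ$.

We count the ways to undo one step. Name the moved variables $(a,i)$, with $a\le rj$ and $i\in\mathbb Z/\ell$, so that $g$ increases $i$ by one. There are at most $rm$ such names, and $rm$ more suffice for the fixed variables. Every deleted orbit has a literal containing some $(a,0)$, and there are $O(jm^{r-1})$ such literals. So there are at most $O(jm^{r-1})^j/j!=O(m^{r-1})^j$ possibilities.

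There are at most $4^s$ sequences of pairs $(\ell,j)$ with $\sum\ell j=s$, and each has $\sum j\le s/2$. This gives the bound.

3. By parts 1 and 2, at most $(K^2m^{0.6-r/2})^sW_m$ sentences lose exactly $s$ literals. A sentence that is not asymmetric has $s\ge2$. This suffices if $r\ge3$, and it covers $s\ge4$ if $r=2$.

Let $r=2$. For $s=3$ a single orbit is deleted, which gives $O(m)W_{m-3}=O(m^{-1.7})W_m$ sentences. For $s=2$ the orbit is $\{L,Lg\}$. If $L$ and $Lg$ share no moved variable, then applying $g$ only to the variables of $L$ maps $q$ onto $q\setminus\{L\}$. So for reduced $q$ the two arguments of $L$ are of the form $x$ and $xg$. This gives $O(1)W_{m-2}=O(m^{-1.8})W_m$ sentences. $\square$

## 4 Typical sentences.

From now on $q$ is the sentence of a random outcome. We write $N(a)$ for the set of variables of the literals that contain the variable $a$.

### 4.1 Global properties.

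**Lemma 4.1** *With probability $1-O(m^{-2})$ the following hold.*

- *(T1) If a set $X$ has at most $\sqrt\varepsilon\,n$ variables, then the literals with two or more places in $X$ have at most $\lambda|X|/20$ places altogether.*
- *(T2) If $P$ is main and each of $X_1,\dots,X_r$ has at least $\varepsilon n$ variables, then $q$ contains a literal $P(x_1,\dots,x_r)$ with all $x_i\in X_i$.*
- *(T3) Let $\theta$ map the pool to itself and move $t\ge1$ variables, and let $|\theta^{-1}(N(a))|\le\sqrt\varepsilon\,n$ for all $a$. Then fewer than $\lambda t/(4r)$ main literals $L\in q$ satisfy $L\ne L\theta\in q$.*

**Proof.** Fix a scheme and an $n$ satisfying (R1) and (R2). The argument tuples are now sampled without replacement. Given any other literals, a literal is uniform over at least half of its possible tuples. We use $m/n=O(\lambda)$ and $\varepsilon\to0$.

(T1) Put $t=|X|\ge1$ and $j=\lceil\lambda t/(20r)\rceil$. The probability that some $X$ of size $t$ has $j$ such literals is at most
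$$n^t\binom mj\Big(\frac{r^2t^2}{n^2}\Big)^j\le n^t\,O(\sqrt\varepsilon)^j\le n^{-3t}.$$

(T2) The probability of failure is at most $k2^{rn}(1-\varepsilon^r)^{m/(2k)}\le e^{-n}$.

(T3) Suppose $\theta$ is a counterexample. Join each of the literals $L$ in question to $L\theta$. Every component of this graph has at most one cycle, so the graph is 3-colourable. Hence there is a set $I$ of $j=\lceil\lambda t/(12r)\rceil$ of these literals whose images all lie outside $I$.

Fix $\theta$ and the positions of $I$ in the string, and reveal all other literals. We may assume that the sets $N(a)$, computed from the revealed literals, satisfy the bound in (T3). Then at most $rt(\sqrt\varepsilon\,n)^{r-1}$ tuples contain a moved variable and are mapped to the tuple of a revealed literal. So for given $t$ a counterexample has probability at most
$$n^{2t}\binom mj\Big(\frac{2rt\sqrt\varepsilon}{n}\Big)^j\le n^{2t}\,O(\sqrt\varepsilon)^j\le n^{-3t}.$$
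Summing over $t$ completes the proofs of (T1) and (T3). $\square$

### 4.2 Local properties.

Let $\Gamma$ be the bipartite multigraph whose nodes are the variables and the literals, and whose edges are the places.

∘ A variable is *good* if it has at least $\lambda$ places in every slot of every main predicate. The other variables that occur in $q$ are *bad*.

∘ Let the place $\pi$ join the variable $x$ to the literal $L$. The *branch* of $\pi$ is the subgraph of $\Gamma-\pi$ induced by the nodes within distance $7$ of $L$ in $\Gamma-\pi$.

∘ The place $\pi$ is *safe* if its branch is a tree that contains neither $x$, nor a bad variable, nor a rare literal.

∘ A variable is *clean* if it is good and all its places are safe.

The next lemma holds for prescribed degrees. This will let us condition on the absence of variables of degree one.

**Lemma 4.2** *There are constants $c,C>0$ with the following property. Condition on a regular outcome with given scheme, $n$ and degrees. For any given set $S$ of at most $\log m$ variables, the probability that $S$ has an unsafe place is at most $2m^{-c}$, and the probability that it has more than $C$ is at most $2m^{-3}$. Moreover, with probability $1-m^{-\Omega(1)}$ the following hold.*

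- *(T4) A variable of degree $d$ has at most $C$ unsafe places and at least $\min(d,2)$ safe ones.*
- *(T5) All but $\varepsilon n$ variables of the pool are clean.*
- *(T6) No variable has two loops. If $r\ge3$, there are no loops.*

**Proof.** We use the pairing model and a switching, as in [12]. Give each variable as many stubs as its degree. The outcome comes from a uniformly random *admissible* pairing of stubs with places, meaning one with no clash and at most $\log^3m$ literals with a repeated variable. We first show:

(∗) Given polylog many pairs, a given unpaired stub is paired with a given unpaired place $\pi$ with probability at most $(1+o(1))/M$.

Take an admissible pairing in which this happens. Choose a place $\pi'$ outside the given pairs. Require that its literal has no repeated variable and is at distance more than $4$ from the literal of $\pi$ and from every rare literal. All but polylog many places qualify.

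Exchange the stubs at $\pi$ and $\pi'$. This creates no repeated variable. The two changed literals do not clash, since they have different variable sets. A clash with a third literal would contradict the distance condition. So the new pairing is admissible. It determines $\pi'$ and the old pairing, which proves (∗).

Now explore $\Gamma$ from $S$, one pair at a time. Whenever a variable is reached, starting with those of $S$, pair all its stubs. Continue until all places of the literals within distance $7$ of $S$ are paired. This exposes polylog many pairs. There are two kinds of *mishap*.

1. A pair leads to a node already reached, to a rare literal, or to a variable of degree below $\frac12\log m$. By (∗) and regularity, this has conditional probability at most $m^{-0.1+o(1)}$.
2. A newly reached variable of degree at least $\frac12\log m$ turns out to be bad. Apply (∗) to the places outside a given main slot. Each further stub of the variable lands in that slot with conditional probability at least $1/(3kr)$. So by Chernoff's bound this mishap has conditional probability $m^{-\Omega(1)}$.

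Hence for some $c>0$ and every $i$, the probability of $i$ or more mishaps of a given kind is at most $m^{-ci}$.

Remove $S$ from the explored graph. A place of $S$ is safe if it is the only edge from $S$ to some component, and that component is a tree without rare literals or bad variables. A component attached by $i\ge2$ edges accounts for at least $i-1$ independent cycles once $S$ is contracted, and each independent cycle costs a mishap. So the number of unsafe places of $S$ is at most twice the number of mishaps. The first claim follows, with $C=4\lceil3/c\rceil$.

For (T4), apply the bound $2m^{-3}$ to every variable, and the bound $2m^{-c}$ to the $m^{o(1)}$ variables of degree at most $\log\log m$.

By the estimates above, a variable of degree at least $\frac12\log m$ is clean with probability $1-m^{-\Omega(1)}$. So (R4) and Markov's inequality give (T5).

By (∗), the expected number of loops is at most $mn(2\log^3m/M)^r$. The expected number of pairs of loops on one variable is at most $m^2n(2\log^3m/M)^{2r}$. This gives (T6). $\square$

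**Lemma 4.3** *If $r\ge3$, then with probability $1-m^{-\Omega(1)}$:*

- *(T7) There is a main literal $P(y,x,x,\dots)$ with $y\ne x$ in which all variables are good.*

**Proof.** Fix a scheme and an $n$ satisfying (R1) and (R2). By (3), a clash has free probability $o(1)$, so we may fill the places independently. The number of main literals with equal second and third arguments is binomial with mean $\Theta(\log m)$. It is zero with probability $m^{-\Omega(1)}$.

Given that a particular literal is of this kind, Chernoff's bound shows that it has $y=x$ or a bad variable with probability $m^{-\Omega(1)}$. So the expected number of such defective literals is also $m^{-\Omega(1)}$. $\square$

∘ A regular outcome is *typical* if it satisfies (T1)–(T6) and, in addition, satisfies (T7) when $r\ge3$ and has no variable of degree one when $r=2$. Its sentence is then called typical too.

### 4.3 Reduced strings are typical.

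**Lemma 4.4** *The probability $\tau$ of a typical outcome is $\Omega(1/m)$. The probability of an outcome that is reduced but not typical is at most $m^{-\Omega(1)}\tau$.*

**Proof.** For $r\ge3$ the previous lemmas give $\tau=1-m^{-\Omega(1)}$. Let $r=2$. Call a variable of degree one a *singleton*, and let $\tau_0$ be the probability of having none.

Take a regular outcome with $j$ singletons, where $1\le j\le C$. Replace them one by one with variables of degree at least two. There are $(2+o(1))m/\log m$ such variables, and only polylog many cause a clash. So we obtain at least $(m/\log m)^j$ strings without singletons. The original string can be recovered from the $j$ places, and $M\le2m$. Hence
$$\Pr(\text{regular with exactly $j$ singletons})\le(2\log m)^j\tau_0.\tag{4}$$

Next take a string that satisfies (T4) and has at least two singletons, and unify all of them. Their places were safe, so no clash arises. The result has no singleton and comes from at most $M$ strings in this way. Together with (4) for $j=1$, this gives $1-o(1)\le(1+2\log m+2m)\tau_0$. So $\tau_0=\Omega(1/m)$.

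The absence of singletons is determined by the degrees. Lemmas 3.1, 4.1 and 4.2 therefore give $\tau=(1-m^{-\Omega(1)})\tau_0$.

If the place of a singleton is safe, the other variable of its literal is good, and the literal is absorbed by the rest of $q$. So in a reduced sentence the place of every singleton is unsafe. Apply lemma 4.2 with $S$ consisting of one singleton, or of $C+1$ if there are that many. By (4), the probability of being reduced and having a singleton is at most
$$\sum_{j=1}^C2m^{-c}(2\log m)^j\tau_0+O(m^{-3})\le m^{-\Omega(1)}\tau_0.\qquad\square$$

## 5 $\rho_0$ is almost complete.

In sections 5.1–5.3, $q$ is a fixed typical sentence.

### 5.1 Anchoring in a typical sentence.

**Lemma 5.1**

1. *A literal with a safe place is main. Its variables are distinct, and all are good except possibly the one at that place. No other literal contains two of them.*
2. *The literals at two safe places of $x$ have only the variable $x$ in common.*
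3. *Let $r=2$, and let $L_1,L_2$ be the literals at two safe places of $x$, with other variables $y_1,y_2$. If $\theta$ fixes $y_1,y_2$ and maps $L_1,L_2$ into $q$, then $\theta$ fixes $x$.*

**Proof.** Parts 1 and 2 are immediate from the definition. In part 3, suppose $x\theta\ne x$. Then the walk $L_1,y_1,L_1\theta,x\theta,L_2\theta,y_2,L_2,x$ puts $x$ in the branch of its place in $L_1$. $\square$

**Lemma 5.2** *Let $F\subseteq q$ consist of main literals, with every variable of $F$ in at least $\lambda/4$ of them. Let $Q$ be main, and suppose that $F$ contains every $Q$-literal of $q$ that avoids a certain set $E$ of at most $10\varepsilon n$ variables. If $F\theta\subseteq q$ and $\theta$ moves a variable of $F$, then $F\theta$ contains a loop $Q(z,\dots,z)$, and $\theta$ maps at least $\varepsilon n$ variables of $F$ to $z$.*

**Proof.** We may let $\theta$ fix all variables outside $F$. If it moves $t$ variables, it moves at least $\lambda t/(4r)$ literals of $F$. By (T3), some $N(a)$ has more than $\sqrt\varepsilon\,n$ preimages.

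Let $Z$ consist of the variables other than $a$ in the literals at safe places of $a$. No main literal has all its variables in $Z$, for it would put either a cycle or $a$ itself in the branch of such a place. By (T4), $N(a)$ consists of $Z$ and at most $rC+1$ further variables. So either $Z$ or a single variable $z$ has at least $11\varepsilon n$ preimages.

By (T2), there is a $Q$-literal all of whose variables are such preimages and lie outside $E$. It belongs to $F$, so its image is in $q$. This rules out $Z$, and gives the required loop at $z$. $\square$

∘ The *partner* of the first place of a main literal is its second argument. The partner of any other place is its first argument.

**Lemma 5.3** *The variables can be split into sets $A$ and $B$ with the following property. In every main slot, every good variable has at least $\lambda/3$ safe places with partner in $A$, and at least $\lambda/3$ with partner in $B$.*

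**Proof.** Split at random. In each main slot a good variable has at least $\lambda-C$ safe places, with distinct partners. So it fails with probability $m^{-\Omega(1)}$. By (R3), this event is independent of all but polylog many of the other failures. The Lovász local lemma [1] applies. $\square$

### 5.2 Arity at least three.

**Lemma 5.4** *If $r\ge3$, then $q$ is derivable.*

**Proof.** Let $L_0=P(y,x_1,x_1,\dots)$ be the literal from (T7). Call a literal *plain* if it contains a safe place of a good variable.

*A long path.* Form a digraph on $x_1$ and the good variables of $A\setminus\{y\}$. Its arcs lead from each vertex to the partners, in $A\setminus\{y\}$, of its safe places in the first slot of $P$. All out-degrees are at least $\lambda/4$.

Put $s=\lceil2\varepsilon n\rceil$ and run depth-first search from $x_1$, as in [2]. Suppose the stack never holds $s$ vertices. Stop when $s$ vertices are finished or the search ends. The finished vertices and the stack form a set $X$ of at most $2s$ variables, at least half of them finished. All arcs from finished vertices stay in $X$. This gives at least $\lambda|X|/8$ literals with two places in $X$, contradicting (T1).

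So there is a path $x_1,\dots,x_s$ that avoids $y$, with plain literals $L_i=P(x_i,x_{i+1},\dots)$. Let $F$ consist of $L_0,\dots,L_{s-1}$ and all plain $P$-literals whose first argument is off the path. The variables of $F$ are exactly the good ones.

*$\Box$ grows into $F$.* Start with $L_0$. It is anchored in $F$, being the only literal of $F$ with a repeated variable. Add $L_1,\dots,L_{s-1}$ in order. Each $L_i$ is the only literal of $F$ with first argument $x_i$, so the sentence stays anchored.

Let $U$ be the set of good variables not yet present. If $U$ is nonempty, then $F$ has a plain literal whose first argument is in $U$ and whose other arguments are present:

- If $|U|\ge\varepsilon n$, apply (T2) with $X_1=U$ and with the clean variables of the path as the other sets.
- If $|U|<\varepsilon n$, then by (T1) some $u\in U$ has at most $\lambda/20$ places in literals with two places in $U$. Take one of its other safe places in the first slot of $P$.

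Add this literal. At least two of its variables were already present, so the sentence stays anchored by lemma 5.1. Repeat until $U$ is empty, and then add the rest of $F$.

*$F$ grows into $q$.* A good variable off the path is the first argument of at least $\lambda-C$ literals of $F$. A variable on the path is the second argument of at least $\lambda/3-1$ literals of $F$, namely those with first argument in $B\setminus\{x_1\}$.

Apply lemma 5.2 to the predicate $P$, with $E$ consisting of the path and the variables that are not clean. There are no loops, so $F$ is anchored in $q$.

For each bad variable, add the literal at one of its safe places. The other $r-1\ge2$ variables of this literal are good, so the sentence stays anchored by lemma 5.1. Now all variables are present, and we add the rest of $q$. Lemma 2.1 completes the proof. $\square$

### 5.3 Arity two.

A binary literal with a new variable is absorbed as soon as its old variable already occupies the same slot. We must therefore keep slots unused until all variables have been introduced. A second main predicate makes this possible.

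**Lemma 5.5** *If $r=2$ and $k\ge2$, then $q$ is derivable.*

**Proof.** Let $P$ and $Q$ be distinct main predicates.

*Reservations.* For each bad variable $b$ choose two safe places. Let $L_b$ and $L'_b$ be their literals, with other variables $u_b$ and $v_b$. As $u_b$ is good, there is a $P$-literal $L''_b$ in which $u_b$ occupies a different slot than in $L_b$. Let $w_b$ be its other variable.

By safety, all the variables $u_b,v_b,w_b$ are good and distinct, also for different $b$. Indeed, a coincidence would put a cycle or a bad variable in the branch of a chosen place.

Let $G$ be the set of good variables other than the $u_b$. The partner of a safe place of a good variable lies in $G$, because it cannot share a literal with a bad variable.

*A tree on $G$.* Run depth-first search on the digraph of $P$-literals on $G$ minus the $w_b$. At some moment there are equally many finished and unvisited vertices. No arc leads from the former to the latter, so by (T2) both numbers are below $\varepsilon n$. The stack is then a directed path of $P$-literals. The set $U$ of variables of $G$ off this path has size at most $3\varepsilon n$.

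By (T1), every nonempty subset of $U$ has a variable with at most $\lambda/20$ places in literals inside that subset. Remove such variables repeatedly, listing $U$ as $x_1,x_2,\dots$. Call $y\in A\cap G$ a *candidate* for $x_i$ if $Q(y,x_i)\in q$ and $y$ is on the path or precedes $x_i$. Each $x_i$ has at least $\lambda/3-\lambda/20\ge\lambda/4$ candidates.

Suppose some $X\subseteq U$ had fewer than $|X|$ candidates in total. Then a set of fewer than $2|X|$ variables would contain $\lambda|X|/4$ literals, contradicting (T1). By Hall's theorem we can therefore choose distinct candidates $y_i$ for the $x_i$.

Let $F$ consist of

- the path,
- the literals $Q(y_i,x_i)$, and
- all $Q(y,x)\in q$ with distinct $x,y\in G$ such that $y$ is none of the $y_i$.

*$F$ is derivable.* A directed path is reduced. Prolonging it by one literal is a step of case 2, since the only strictly more general literal is absorbed. So our path is derivable.

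The path is anchored in $F$, which has no other $P$-literals. Add the $Q(y_i,x_i)$ in order. Each is the only $Q$-literal of $F$ with first argument $y_i$, so the sentence stays anchored. Hence the path grows into $F$.

Every $x\in G$ lies in at least $\lambda/3$ literals $Q(y,x)\in F$ with $y\in B$. So lemma 5.2 applies to $F$, with $E$ consisting of the $u_b$, the $y_i$ and the variables that are not clean. Let $q'$ be $q$ without its $Q$-loops. The lemma shows that $F$ is anchored in $q'$.

*The remaining variables.* For each $b$ choose two safe places of $u_b$ in a slot of $Q$ other than the slot of $u_b$ in $L_b$. Let $F'$ consist of $F$, the literals at these places, and all $L_b,L'_b,L''_b$. Then $F'\subseteq q'$, and $F'$ contains all variables of $q$.

In $F'$, the only $P$-literal containing $w_b$ is $L''_b$. Likewise, $L_b$ is the only literal of $F'$ in which $u_b$ occupies the slot that it has in $L_b$. So we can add all $L''_b$ to $F$, then all $L_b$, and then the rest, staying anchored in $F'$. Hence $F$ grows into $F'$.

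*The remaining literals.* Suppose $\theta$ fixes $G$ and $F'\theta\subseteq q$. By part 3 of lemma 5.1, $\theta$ fixes every $u_b$, and then every $b$. So $F'$ is anchored in $q'$, and it grows into $q'$.

Finally, suppose $q'\theta\subseteq q$ and $\theta$ moves a variable of $G$. By lemma 5.2, $\theta$ maps at least $\varepsilon n$ variables to some $z$ with $Q(z,z)\in q$. By (T2), these variables carry a $P$-literal, which lies in $q'$. So $P(z,z)\in q$ as well, contradicting (T6). Hence $\theta$ fixes $G$, and therefore all variables. So $q'$ grows into $q$, and lemma 2.1 completes the proof. $\square$

### 5.4 The proportion of derivable sentences.

**Theorem 1** *Let $\mathcal L$ be a finite language without function symbols or constants, with positive arities and maximal arity at least two. Then $\rho_0$ derives all but a proportion $m^{-\Omega(1)}$ of the reduced sentences with $m$ literals, counted up to renaming of variables. The same holds for reduced Horn sentences, unless one predicate is binary and all others are unary. Both statements hold whether or not tautologies are counted.*

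**Proof.** We are outside the exceptional case. By lemmas 5.4 and 5.5, every typical sentence is derivable, and in particular reduced. So there are at least $\tau W_m$ reduced sentences.

By lemma 4.4, at most $m^{-\Omega(1)}\tau W_m$ asymmetric reduced sentences are underivable. By lemma 3.2, only $O(m^{-1.6})W_m=O(m^{-0.6})\tau W_m$ reduced sentences are not asymmetric. $\square$

## 6 Horn sentences with one binary predicate.

In this section $r=2$ and $k=1$.

**Lemma 6.1** *At least $\exp(-O(\log^4m))\,W_m$ sentences of $\mathcal F$ with $m$ literals are reduced.*

**Proof.** Put $s=\lceil2\log^3m\rceil$ and take a typical sentence $q$ with $m+s$ literals. Delete its loops, of which there are at most $s$ by (R3). Then delete main literals with clean variables, pairwise without common variables, until $s$ literals are gone. This is possible by (T2) and (T5). Call the result $p$.

Let $p\theta\subseteq p$, and let $F$ consist of the main literals of $p$ in which both variables are good. Each good variable lies in at least $\lambda-C-1$ of them. Apply lemma 5.2, with $E$ consisting of the variables that are not clean or lie in a deleted literal. As $p$ has no loops, $\theta$ fixes all good variables.

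Every bad variable has two safe places, and their literals were not deleted. By lemma 5.1, $\theta$ fixes the bad variables too. So $p$ is reduced.

By lemmas 4.4 and 3.2, the number of typical sentences $q$ is $\Omega(W_{m+s}/m)$, which exceeds $W_m$. Each $p$ arises from at most $m^{O(s)}$ of them. $\square$

**Lemma 6.2** *For fixed $\alpha$ with $0<\alpha<\frac12$ and large $m$, at most $3\exp(-m^\alpha)W_m$ sentences of $\mathcal F$ with $m$ literals are derivable.*

**Proof.** Let $q$ be derivable, and let $q^\circ$ from lemma 3.2 have $m-s$ literals. The sentences with $s>m^\alpha$ number at most
$$\sum_{s>m^\alpha}(K^2m^{-0.4})^sW_m\le\exp(-m^\alpha)W_m.$$

Let $s\le m^\alpha$. Deleting a literal creates at most one source. So by lemma 2.2, if $q^\circ$ has $t$ rare literals, then it has at most $2t+3m^\alpha+1$ sources. We bound the probability that a string with $m-s$ literals has this property.

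Consider the free experiment. By (1) and (2), condition (R2) holds and $t\le m^\alpha$, except with probability $O(\exp(-2m^\alpha))$. Then $m/n=(\frac12+o(1))\log m$.

The expected number of pool variables that miss the second slot of the main predicate is at least $n(1-1/n)^m=m^{1/2-o(1)}$. The expected number that do not occur at all is $m^{o(1)}$. By Chernoff's bounds [5], the first number exceeds $10m^\alpha$ and the second is below $m^\alpha$, except with probability $O(\exp(-2m^\alpha))$. There are then more than $9m^\alpha$ sources, which is too many.

By lemma 3.1, the property therefore has probability at most $\exp(-m^\alpha)$ after conditioning on the absence of clashes. So there are at most $\exp(-m^\alpha)W_{m-s}$ choices for the asymmetric sentence $q^\circ$. By lemma 3.2, the number of choices for $q$ is at most
$$\exp(-m^\alpha)W_m\sum_{s\ge0}(K^2m^{-0.4})^s\le2\exp(-m^\alpha)W_m.\qquad\square$$

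**Theorem 2** *Let $\mathcal L$ consist of one binary predicate and finitely many unary predicates, possibly none. Then $\rho_0$ derives a proportion of at most $\exp(-m^{1/2-o(1)})$ of the reduced Horn sentences with $m$ literals, counted up to renaming of variables. This holds whether or not tautologies are counted.*

**Proof.** Divide the bound of lemma 6.2 by that of lemma 6.1, and let $\alpha$ tend to $\frac12$. $\square$

## 7 Conclusions.

For the relational languages considered here, Shapiro's completeness claim is true of almost every reduced sentence. For Horn sentences the derivable proportion tends to $1$ or to $0$, and the arities decide which. With one binary predicate and otherwise only unary ones, derivable sentences have few sources, while nearly all reduced sentences have many. A second binary predicate, a predicate of higher arity, or unrestricted use of both signs removes this obstruction for almost all sentences.

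The results are asymptotic and count sentences by their number of literals. Languages with constants or function symbols are not covered.
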